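# Controls Never Help: The Fragility of a Regression Coefficient Under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression coefficient is fragile if deleting a few samples moves it far. Rubinstein and Hopkins showed that deletions can make one-hot encoded controls singular, and that near such a singularity an arbitrarily small change to the controls can make a robust regression brittle. We ask how much the controls can matter when they are fixed before the treatment and the noise are drawn. For Gaussian treatment and noise, we give sharp bounds that cover every matrix of controls.

Suppose the controls leave $\nu$ degrees of freedom. We prove that for every number of removals $k\le 0.99\nu$, the regression is at least as fragile as one with $\nu$ samples and no controls, up to sampling fluctuations. When $k=o(\nu)$ and $\nu$ is proportional to the sample size, the worst removal effect is $(1+o(1))\frac k\nu\ln\frac\nu k$ whatever the controls are, and a polynomial-time algorithm attains this value. The main tool is an adaptive form of the Brascamp–Lieb inequality.

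## 1 Introduction

Suppose we regress labels $Y\in\mathbb R^n$ on a treatment $X\in\mathbb R^n$ and controls $W\in\mathbb R^{n\times d}$ by ordinary least squares (OLS). Let $\beta$ be the coefficient of the treatment, and let $\beta_S$ be the same coefficient when only the samples in $S$ are used. A robustness audit [BGM20, RH24] tries to compute
$$\Delta_k=\max_{|S|\ge n-k}\,(\beta-\beta_S).$$
Much of the difficulty of an audit comes from $W$, whose own coefficients are of no interest. This suggests a question:

> *Can the choice of controls make a regression more robust, or less?*

**Problem 1 (Fragility Under Arbitrary Controls).** Fix any matrix $W$ and let $\nu=n-\operatorname{rank}W$. Let
$$X=W\gamma+\xi,\qquad Y=\beta_{\rm gt}X+W\gamma'+\varepsilon,$$
where $\xi,\varepsilon\sim\mathcal N(0,I_n)$ are independent and $\beta_{\rm gt},\gamma,\gamma'$ are arbitrary. As $W$ varies, how small and how large can $\Delta_k$ be?

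Other variances for $\xi$ and $\varepsilon$ only rescale $\Delta_k$. A regression with jointly Gaussian continuous features and arbitrary dummy variables is a special case, after conditioning on all features but one.

**Why the Controls Might Matter.** The law of $\beta$ depends on $W$ only through $\nu$, and its standard error is $\sigma\approx\nu^{-1/2}$. Robustness looks very different. Deleting a small category of a one-hot encoding makes the design singular. Rubinstein and Hopkins [RH24, Appendix B] show that after an arbitrarily small perturbation of such a design, this deletion can send the fit anywhere. In the other direction, controls can make samples redundant, so that two influential samples are worth no more than one.

**What Is Known.** Existing analyses exclude these effects by assumption. The ACRE algorithm of [RH24] determines $\Delta_k$ up to a factor $1+o(1)$ for iid light-tailed features and $k\le\widetilde\Theta(\min\{n/\sqrt d,\,n^2/d^2\})$. Their OHARE algorithm adds one categorical feature, provided all its buckets are polynomially large. Neither tightness result covers short panels, crossed fixed effects, heavy-tailed controls, or $d$ proportional to $n$.

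### 1.1 Our Contributions

Our benchmark is the population version of $\Delta_k$ with no controls. For independent $x,y\sim\mathcal N(0,1)$ and $0<\alpha<1$, define
$$\delta(\alpha)=\sup_{\Pr(E)\le\alpha}\frac{\mathbb E[xy\,1_E]}{1-\mathbb E[x^2\,1_E]}.$$
Our main result is that no design does better.

**Theorem 1.1 (Controls Never Help, Proof in Section 4).** *For every $\kappa>0$ there is a constant $K$ such that for every $W$, every $1\le k\le(1-\kappa)\nu$ and every $z\ge1$,*
$$\Pr\left[\Delta_k\ge\delta(k/\nu)-Kz\frac{\sqrt k}{\nu}\right]\ge1-4e^{-z^2}.$$
*This is sharp. If there are no controls, or if $W$ is a one-hot encoding with all buckets of size two, then $\Delta_k=\delta(k/\nu)+O_P(\sqrt k/\nu)$.*

The range of $k$ is essentially the whole meaningful range, since $\nu$ removals can leave the coefficient unidentified. For $k=o(\nu)$ there is a matching upper bound, so to leading order the controls do not matter at all.

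**Theorem 1.2 (Universality, Proof in Section 5).** *Let $k=o(\nu)$ and $L=\ln(\nu/k)$. Suppose that either*

- *(a) $\operatorname{rank}W\le(1-\kappa)n$ for a constant $\kappa>0$, or*
- *(b) $W$ consists of at most two one-hot encodings and $O(\nu)$ other columns.*

*Then*
$$\left|\frac\nu k\Delta_k-L\right|\le\tfrac12\ln L+O_P(1).$$
*Moreover, the randomized polynomial-time algorithm LARK finds $k$ samples whose removal effect is $\big(1-O_P(\frac{\ln L}{L})\big)\Delta_k$.*

There is no condition on leverages, bucket sizes or connectivity. In particular, the brittle perturbation of [RH24], which is built from the labels, cannot be imitated by controls chosen independently of $\xi$ and $\varepsilon$.

**Leaving the Confidence Interval.** Let $k_{2\sigma}$ be the least $k$ with $\Delta_k>2\sigma$. Rubinstein and Hopkins expect $k_{2\sigma}=O(\sqrt n)$ on well-behaved data. For every design satisfying (a) or (b), Theorem 1.2 gives
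$$k_{2\sigma}=(4+o_P(1))\frac{\sqrt\nu}{\ln\nu}.$$

**When Controls Hurt.** Universality fails if either hypothesis of Theorem 1.2 is dropped.

**Theorem 1.3 (Limits of Universality, Proof in Section 6).**

1. *If $k\ln(en/k)=o(\nu)$, then every $W$ satisfies $\Delta_k\le(1+o_P(1))\frac k\nu\ln\frac nk$. For $n\ge2\nu$, some $W$ attains equality.*
2. *Let $k=\lfloor\alpha\nu\rfloor$ for a small enough constant $\alpha$, and let $W$ be a one-hot encoding with all buckets of size three. Then $\Delta_k\ge\delta(\alpha)+\alpha/3$ with probability $1-o(1)$.*
3. *Under (a) or (b), we still have $\Delta_k=O_P(1)$ for all $k\le(1-\kappa)\nu$.*

Thus, for $k\ln(en/k)=o(\nu)$, the smallest and largest possible values of $\nu\Delta_k$ are asymptotic to $k\ln(\nu/k)$ and $k\ln(n/k)$.

**An Adaptive Brascamp–Lieb Inequality.** Our upper bounds are counting arguments, and the real work is in the lower bound. The controls define a tight frame, and having no controls corresponds to an orthonormal basis. The Brascamp–Lieb inequality compares the two for a single removal. Theorem 3.1 extends this comparison, with no loss, to a whole sequence of adaptively chosen removals. It may be of independent interest. For example, it shows that white noise is at least as compressible in any tight frame as in an orthonormal basis (Corollary 3.3).

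### 1.2 Prior Work and Future Directions

**Prior Work.** Robustness auditing was introduced in [BGM20]. Greedy searches for influential sets appear in [KZC21, WAN27], and certificates in [MR22, FH23, RH24]. Konrad and Kuschnig [KK26] solve the problem exactly when the controls are partialled out once and not refitted. The tightness theorems of [RH24] allow non-Gaussian treatments and produce certificates for the dataset at hand. Our upper bounds do neither.

The closest results are those of Azar, Feldman and Nadler [AFN25]. For iid subgaussian samples with $d/n$ small, they prove $\Delta_k=O(\frac kn\ln\frac{en}k)$. For Gaussian designs with $k/n\to\alpha<1/2$, they prove a lower bound which for Gaussian noise reads $\mathbb E[xy1_E]/(1-\alpha)$. Here $E$ is the event that $xy$ is in its top $\alpha$-fraction. They conjecture that this is the limit of $\Delta_k$. Since $\Pr(E\mid x)$ increases with $|x|$, we have $\mathbb E[x^21_E]>\alpha$. So Theorem 1.1 gives a strictly larger bound, for every design, and the conjecture fails for Gaussian noise.

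We use the geometric Brascamp–Lieb inequality of Ball and Barthe [Bal89, Bar98]. Its use in comparing a Gaussian maximum over a frame with one over a basis is due to Schechtman and Schmuckenschläger [SS95], and is the analogue of our case $k=1$. The differential inequality in Section 3 is modeled on Herbst's argument [Led01]. Deleting samples with probability proportional to one minus their leverage comes from reverse iterative volume sampling [DW18]. Counting bounds like Claim 5.2 are standard in sparse approximation [AT08].

**Future Directions.**

*Beyond Gaussian Treatments.* Our lower bound uses rotation invariance. Which controls are the most robust when the treatment is a coin flip?

*Proportional Budgets.* For $k=\alpha\nu$ we identify the most robust design but not the most fragile one. We also do not know whether the bound of Theorem 1.1 can be attained in polynomial time in this range.

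### 1.3 Organization of this Paper

Section 2 translates sample removal into the language of frames. Section 3 proves the adaptive inequality and presents LARK. Sections 4, 5 and 6 prove Theorems 1.1, 1.2 and 1.3.

## 2 Preliminaries

Asymptotic statements are as $\nu\to\infty$, along any sequence of designs. We write $T$ for the removed set and $S=[n]\setminus T$. In a regression we always take $k<\nu$.

**Removals as Projections.** Let $\mathcal V=\operatorname{col}(W)^\perp$, let $M$ be the orthogonal projection onto $\mathcal V$, and let $m_i$ be the $i$th column of $M$. Let $P_T$ project onto $\operatorname{span}\{m_i:i\in T\}$.

For $v\in\mathcal V$ we have $\langle v,m_i\rangle=v_i$. Hence $M_T=M-P_T$ projects onto $\{v\in\mathcal V:v_T=0\}$, which is the orthogonal complement of $\operatorname{col}(W_S)$ in $\mathbb R^S$. Partialling out the controls gives
$$\beta_S-\beta_{\rm gt}=\frac{\xi^\top M_T\varepsilon}{\xi^\top M_T\xi}.$$
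This is almost surely well defined for $|T|<\nu$, even when $W_S$ loses rank. With $N=\xi^\top M\xi$ and $b=\beta-\beta_{\rm gt}$, we get
$$\beta-\beta_S=\frac{\xi^\top P_T(\varepsilon-b\xi)}{N-\xi^\top P_T\xi}.\tag{1}$$
The effect of removing sample $i$ alone has the sign of $\langle\xi,m_i\rangle\langle\varepsilon-b\xi,m_i\rangle$, and these products sum to zero. So one can always remove a further sample without increasing the coefficient, and it does not matter whether $\Delta_k$ allows at most $k$ removals or exactly $k$.

Define
$$Q_s(T)=\xi^\top P_T(\varepsilon+s\xi),\qquad F_k(s)=\max_{|T|\le k}Q_s(T).$$
Then $F_k(s)$ is nondecreasing in $s$, and (1) gives
$$\Delta_k\ge t\iff F_k(t-b)\ge tN.\tag{2}$$
We have $N\sim\chi^2_\nu$ and $b\sqrt N\sim\mathcal N(0,1)$. By the standard tail bounds, for $1\le z\le\sqrt\nu/4$, with probability at least $1-3e^{-z^2}$,
$$|N-\nu|\le3z\sqrt\nu,\qquad|b|\le2z/\sqrt\nu.\tag{3}$$

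**Frames and Contraction.** A *tight frame* in a $\nu$-dimensional Euclidean space $\mathcal V$ is a finite list of vectors with $\sum_im_im_i^\top=I_{\mathcal V}$. The columns of $M$ form one. We discard zero vectors and set
$$c_i=\|m_i\|^2,\qquad u_i=m_i/\|m_i\|,$$
so that $\sum_ic_i=\nu$.

Let $G=(G^1,\dots,G^\ell)$ be independent standard Gaussian vectors in $\mathcal V$, and let $g_i=(\langle G^j,u_i\rangle)_{j\le\ell}$. Each $g_i$ has the law of $g\sim\mathcal N(0,I_\ell)$. In a regression, $G=(M\xi,M\varepsilon)$.

To *contract* $i$, project the frame and $G$ onto $u_i^\perp$. For a fixed $i$, the result is a tight frame in dimension $\nu-1$, with standard Gaussian vectors that are independent of $g_i$.

If we contract the elements of $T$ one by one, the successive unit vectors form an orthonormal basis of the range of $P_T$. Therefore $Q_s(T)$ is the sum of the successive scores $q_s(g_i)$, where
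$$q_s(x,y)=xy+sx^2.$$

**Lemma 2.1 (Geometric Brascamp–Lieb [Bal89, Bar98]).** *Let $\Pi_i$ be orthogonal projections of a Euclidean space onto subspaces $E_i$. Suppose $c_i>0$ and $\sum_ic_i\Pi_i=I$. Then for integrable $\varphi_i:E_i\to[0,\infty)$,*
$$\int\prod_i\varphi_i(\Pi_iv)^{c_i}\,dv\le\prod_i\Big(\int_{E_i}\varphi_i\Big)^{c_i}.$$

Take $E_i=u_i\otimes\mathbb R^\ell$, and let $\varphi_i$ be $e^{-\theta f}$ times the Gaussian density. For any measurable $f\ge0$ and $\theta>0$, this gives
$$\mathbb E\,e^{-\theta\Gamma_f}\le\big(\mathbb E\,e^{-\theta f(g)}\big)^\nu,\qquad\text{where }\Gamma_f=\sum_ic_if(g_i).\tag{4}$$

**The Benchmark.** For a score $q$, let $C_\alpha(q)=\sup_{\Pr(E)\le\alpha}\mathbb E[q(g)1_E]$. Write $\mu=C_\alpha(x^2)$ and $\delta=\delta(\alpha)$. Directly from the definitions,
$$s\mapsto C_\alpha(q_s)\text{ is }\mu\text{-Lipschitz},\qquad C_\alpha(q_\delta)=\delta,\qquad C_\alpha(q_0)\le\delta\le\frac{C_\alpha(q_0)}{1-\mu}.\tag{5}$$
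Cauchy–Schwarz gives $\mu\le\sqrt{3\alpha}$ and $C_\alpha(q_0)\le\sqrt\alpha$. For $\alpha\le1-\kappa$, the gap $1-\mu$ is at least a positive constant depending on $\kappa$, so $\delta=O(\sqrt\alpha)$.

The product $xy$ has the Bessel density $K_0(|u|)/\pi$, which is asymptotic to $e^{-u}/\sqrt{2\pi u}$ as $u\to\infty$. Hence, as $\alpha\to0$, both $C_\alpha(q_0)$ and $\delta(\alpha)$ equal
$$\alpha\left(\ln\tfrac1\alpha-\tfrac12\ln\left(2\pi\ln\tfrac1\alpha\right)+1+o(1)\right).\tag{6}$$

## 3 LARK: Removing Samples Adaptively

### 3.1 The Knockout Process

Fix a measurable reward $f:\mathbb R^\ell\to[0,\infty)$. The *knockout process* repeats the following step while $\Gamma_f>0$ in the current frame:

> Choose $i$ with probability $c_if(g_i)/\Gamma_f$, collect the reward $f(g_i)$, and contract $i$.

It stops after at most $\nu$ steps. Let $A(G)$ be its expected total reward given $G$. On an orthonormal basis it collects every available reward, so $A$ is a sum of $\nu$ independent copies of $f(g)$. This is the worst case.

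**Theorem 3.1 (Adaptive Brascamp–Lieb).** *Suppose $\Pr[f(g)=0]>0$. For every tight frame in dimension $\nu$ and every $\theta>0$,*
$$\mathbb E\,e^{-\theta A}\le\big(\mathbb E\,e^{-\theta f(g)}\big)^\nu.$$

**Main Challenge and Proof Strategy.** We cannot simply iterate (4). Each contraction rotates the remaining directions, and because the choice of $i$ depends on all of $G$, the data that remain are no longer Gaussian.

Instead, we treat all $\theta$ at once. We use induction and (4) to show that a violation at one value of $\theta$ can only grow as $\theta$ increases. We then observe that no violation survives as $\theta\to\infty$.

### 3.2 The Comparison Step

For a random variable $Z\ge0$, define
$$U_\theta(Z)=-\tfrac1\theta\ln\mathbb E\,e^{-\theta Z}.$$
This is smooth in $\theta>0$ and satisfies
$$0\le U_\theta(Z)\le\frac1\theta\ln\frac1{\Pr[Z=0]},\qquad\theta\,\partial_\theta U_\theta(Z)=\frac{\mathbb E[Ze^{-\theta Z}]}{\mathbb E\,e^{-\theta Z}}-U_\theta(Z).\tag{7}$$
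We abbreviate $f(g)$ to $f$ inside expectations and inside $U_\theta$.

**Claim 3.2.** *Let $Z\ge0$ be a function of $G$, and fix $\theta>0$. If*
$$\frac{\mathbb E[\Gamma_fe^{-\theta Z}]}{\mathbb E\,e^{-\theta Z}}\le\nu\,\frac{\mathbb E[fe^{-\theta f}]}{\mathbb E\,e^{-\theta f}},\tag{8}$$
*then $\partial_\theta U_\theta(Z)\le\nu\,\partial_\theta U_\theta(f)$ at this $\theta$.*

*Proof.* Let $\widetilde{\mathbb E}$ denote expectation under the law of $G$ tilted by $e^{-\theta Z}$. By (4) and Jensen's inequality,
$$e^{-\theta\nu U_\theta(f)}\ge\mathbb E\,e^{-\theta\Gamma_f}=e^{-\theta U_\theta(Z)}\,\widetilde{\mathbb E}\,e^{\theta(Z-\Gamma_f)}\ge e^{\theta(\widetilde{\mathbb E}Z-U_\theta(Z)-\widetilde{\mathbb E}\Gamma_f)}.$$
Thus $\widetilde{\mathbb E}Z-U_\theta(Z)\le\widetilde{\mathbb E}\Gamma_f-\nu U_\theta(f)$. Now bound $\widetilde{\mathbb E}\Gamma_f$ by (8), and apply the identity in (7) to both sides. ∎

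### 3.3 Proof of Theorem 3.1

We induct on $\nu$, the case $\nu=0$ being trivial. Let $A_i$ be the expected reward of the process started from the instance with $i$ contracted. When $\Gamma_f>0$,
$$A=\sum_i\frac{c_if(g_i)}{\Gamma_f}\big(f(g_i)+A_i\big).$$
By convexity of the exponential,
$$\Gamma_f\,e^{-\theta A}\le\sum_ic_if(g_i)e^{-\theta f(g_i)}e^{-\theta A_i},$$
and this also holds when $\Gamma_f=0$.

In each summand the index $i$ is fixed, so $A_i$ is independent of $g_i$ and the induction hypothesis applies to it. Taking expectations,
$$\mathbb E[\Gamma_fe^{-\theta A}]\le\nu\,\mathbb E[fe^{-\theta f}]\,\big(\mathbb E\,e^{-\theta f}\big)^{\nu-1}.\tag{9}$$

Let $\psi(\theta)=\nu U_\theta(f)-U_\theta(A)$. We must show that $\psi\le0$. Wherever $\psi(\theta)>0$, we have $\mathbb Ee^{-\theta A}>(\mathbb Ee^{-\theta f})^\nu$. Then (9) implies (8) for $Z=A$, and Claim 3.2 gives $\psi'(\theta)\ge0$.

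So if $\psi(\theta_0)>0$, then $\psi(\theta)\ge\psi(\theta_0)$ for all $\theta\ge\theta_0$. This contradicts $\psi(\theta)\le\nu U_\theta(f)\to0$, which holds by (7). ∎

**Corollary 3.3.** *For every tight frame in $\mathbb R^\nu$, every $\lambda>0$ and $h\sim\mathcal N(0,I_\nu)$,*
$$\mathbb E\min_a\Big\{\big\|h-\textstyle\sum_ia_im_i\big\|^2+\lambda\|a\|_0\Big\}\le\nu\,\mathbb E\min\{h_1^2,\lambda\},$$
*with equality for an orthonormal basis.*

*Proof.* Take $\ell=1$ and $f(x)=(x^2-\lambda)_+$. A run that contracts $T$ collects $\|P_Th\|^2-\lambda|T|$, so the minimum is at most $\|h\|^2-A$. Finally, $\mathbb EA\ge U_\theta(A)\ge\nu U_\theta(f)$, which tends to $\nu\,\mathbb Ef$ as $\theta\to0$. ∎

### 3.4 Algorithm

LARK (**L**everage-**A**ware **R**andomized **K**nockout) runs the process with the reward $f(x,y)=1[xy>\lambda]$.

> **Algorithm 1: LARK**
>
> **Input:** $X,Y,W$ and a budget $k$. **Output:** a set of $k$ samples.
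>
> 1. Compute $M$, the vector $x=MX$, and the OLS residuals $R$.
> 2. Draw $\zeta\sim\mathcal N(0,1)$ and set $y=R+\zeta x/\|x\|$.
> 3. Choose $\lambda$ such that $\Pr[q_0(g)>\lambda]=\frac k\nu\ln\frac\nu k$.
> 4. Repeat the following $\lceil\nu\ln\nu\rceil$ times, starting each time from $T=\emptyset$:
>    - Call $i$ *eligible* if $(M_Tx)_i(M_Ty)_i>\lambda\,(M_T)_{ii}$.
>    - While $|T|<k$ and some sample is eligible, add an eligible $i$ to $T$ with probability proportional to $(M_T)_{ii}$.
>    - If $|T|=k$, return $T$.
> 5. If no repetition succeeded, return any $k$ samples.

Each removal is a rank-one update of $M_T$, so the running time is polynomial. Step 2 restores the one component of the noise that OLS fitted. Given $x$, the vector $R$ is standard Gaussian on $\mathcal V\cap x^\perp$, so $x$ and $y$ are independent standard Gaussian vectors in $\mathcal V$.

## 4 Controls Never Help

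### 4.1 Imposing a Budget

Theorem 3.1 does not control the number of steps. Charging a price $\lambda$ per step is not enough by itself, because the best score need not be concave in the budget. We therefore repeat the argument with a price that depends on $\theta$ and on the remaining budget.

Call a score $q$ *light-tailed* if $\Pr[q(g)\le0]>0$ and, on $(0,\infty)$, the law of $q(g)$ has a density $\rho$ such that $e^u\rho(u)$ is nonincreasing. Let $F_k\ge0$ be the largest total score of a sequence of at most $k$ contractions. Define
$$f_\lambda=(q-\lambda)_+,\qquad B_{\nu,k}(\theta)=\inf_{\lambda\ge0}\{k\lambda+\nu U_\theta(f_\lambda)\},\qquad H_k=\sum_{j=1}^k\frac1j.$$

**Claim 4.1.** *For every light-tailed $q$, every tight frame in dimension $\nu$, every $0\le k\le\nu$ and every $\theta>0$,*
$$U_\theta(F_k)\ge B_{\nu,k}(\theta)-H_k.$$

*Proof.* We induct on $k$. Both sides vanish for $k=0$, so let $k\ge1$.

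*One removal barely changes the right price.* Fix $\theta$ and write $v(\lambda)=U_\theta(f_\lambda)$. Differentiating gives $v'=-a$, where
$$a(\lambda)=\frac{\int_0^\infty e^{-\theta u}\rho(\lambda+u)\,du}{\mathbb E\,e^{-\theta f_\lambda}}.$$
The denominator is nondecreasing in $\lambda$, so light tails give $a(\lambda+u)\le e^{-u}a(\lambda)$ for $u\ge0$.

The infimum defining $B_{\nu,k}$ is attained at some $\lambda_*$. It satisfies $a(\lambda_*)\le k/\nu$, with equality if $\lambda_*>0$.

Let $J(\lambda)=(k-1)\lambda+(\nu-1)v(\lambda)$, whose infimum is $B_{\nu-1,k-1}$. For $\lambda<\lambda_*$, we have $J'(\lambda)\le k-1-(\nu-1)k/\nu\le0$. For $u\ge0$, we have $J'(\lambda_*+u)\ge k-1-ke^{-u}$. Therefore
$$J(\lambda_*)-\inf J\le\int_0^\infty(ke^{-u}-k+1)_+\,du\le\frac1k.$$
Indeed, the integral is $1$ for $k=1$, and it is $1-(k-1)\ln\frac k{k-1}\le\frac1k$ for $k>1$. Rearranging,
$$\lambda_*+B_{\nu-1,k-1}-H_{k-1}\ge B_{\nu,k}-H_k-v(\lambda_*).\tag{10}$$

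*The comparison.* Let $f=f_{\lambda_*}$, and let $F^{(i)}_{k-1}$ be the optimum with budget $k-1$ after contracting $i$. Whenever $f(g_i)>0$, we have
$$F_k\ge\lambda_*+f(g_i)+F^{(i)}_{k-1}.$$
By independence, the induction hypothesis and (10),
$$\mathbb E[\Gamma_fe^{-\theta F_k}]\le\nu\,\mathbb E[fe^{-\theta f}]\,e^{-\theta(\lambda_*+B_{\nu-1,k-1}-H_{k-1})}\le\nu\,\frac{\mathbb E[fe^{-\theta f}]}{\mathbb E\,e^{-\theta f}}\,e^{-\theta(B_{\nu,k}-H_k)}.$$
Let $\psi(\theta)=B_{\nu,k}(\theta)-H_k-U_\theta(F_k)$. If $\psi(\theta)>0$, the last display implies (8) for $Z=F_k$. Claim 3.2 then gives $\partial_\theta U_\theta(F_k)\le\nu\,\partial_\theta U_\theta(f)$, with $f$ held fixed.

*Letting $\theta$ grow.* The function $\theta B_{\nu,k}(\theta)$ is a finite-valued infimum of concave functions, so $B_{\nu,k}$ and $\psi$ are locally Lipschitz. The smooth function $\theta'\mapsto k\lambda_*+\nu U_{\theta'}(f)$ touches $B_{\nu,k}$ from above at $\theta$. So the two have the same derivative there whenever $B_{\nu,k}$ is differentiable.

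Hence $\psi'\ge0$ almost everywhere on $\{\psi>0\}$. Since $\psi(\theta)\le\nu U_\theta(f_0)\to0$ as $\theta\to\infty$, we conclude as before that $\psi\le0$. ∎

**Claim 4.2.** *In the setting of Claim 4.1, let $k\ge1$, $\alpha=k/\nu$ and $z\ge1$. Then with probability at least $1-e^{-z^2}$,*
$$F_k\ge\nu C_\alpha(q)-4z\sqrt k.$$

*Proof.* Light tails give $\Pr[q>\lambda+u]\le e^{-u}\Pr[q>\lambda]$ for $\lambda,u\ge0$. Using $-\ln t\ge1-t$,
$$U_\theta(f_\lambda)\ge\int_0^\infty e^{-\theta u}\Pr[q>\lambda+u]\,du\ge\int_0^\infty\Pr[q>\lambda+(1+\theta)u]\,du=\frac{\mathbb Ef_\lambda}{1+\theta}.$$
The right side is at least $e^{-\theta}\,\mathbb Ef_\lambda\ge\mathbb Ef_{\lambda+\theta}$.

For every $\lambda'\ge0$ we have $\alpha\lambda'+\mathbb Ef_{\lambda'}\ge C_\alpha(q)$. Taking $\lambda'=\lambda+\theta$ gives $B_{\nu,k}(\theta)\ge\nu C_\alpha(q)-k\theta$. By Claim 4.1 and Markov's inequality,
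$$\Pr\big[F_k\le\nu C_\alpha(q)-H_k-2z\sqrt k\big]\le e^{k\theta^2-2\theta z\sqrt k}.$$
Take $\theta=z/\sqrt k$ and use $H_k\le2\sqrt k$. ∎

### 4.2 Proof of Theorem 1.1

Let $\alpha=k/\nu$. Implicit constants depend only on $\kappa$.

**The Scores Are Light-Tailed.** Let $\tau_s=s+\sqrt{1+s^2}$. Diagonalizing $q_s$ shows that $q_s(g)/\tau_s$ has the law of $Z_1^2/2-D$, where $D=Z_2^2/(2\tau_s^2)$ and $Z_1,Z_2$ are independent standard Gaussians. Its density at $u>0$ is
$$\rho(u)=e^{-u}\,\mathbb E\left[\frac{e^{-D}}{\sqrt{\pi(u+D)}}\right].$$
So $q_s/\tau_s$ is light-tailed. By Claim 4.2, for each fixed $s$, with probability at least $1-e^{-z^2}$,
$$F_k(s)\ge\nu C_\alpha(q_s)-4\tau_sz\sqrt k.\tag{11}$$

**The Lower Bound.** Put $\eta=Kz\sqrt k/\nu$ and $t=\delta-\eta$. Since $\Delta_k\ge0$, we may assume $t>0$. As $\delta=O(\sqrt\alpha)$, this forces $z\le\sqrt\nu/4$ once $K$ is large.

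Let $s=t-2z/\sqrt\nu$, so that $\tau_s\le\tau_\delta=O(1)$. With probability at least $1-4e^{-z^2}$, both (3) and (11) hold, and then $s\le t-b$. By (5),
$$C_\alpha(q_s)\ge\delta-\mu(\delta-s)=t+(1-\mu)\eta-2\mu z/\sqrt\nu.$$
Therefore
$$F_k(t-b)-tN\ge(1-\mu)\nu\eta-(2\mu+3\delta)z\sqrt\nu-4\tau_sz\sqrt k\ge\big((1-\mu)K-O(1)\big)z\sqrt k,$$
where we used $\mu,\delta=O(\sqrt{k/\nu})$. For large $K$ this is positive, and (2) gives $\Delta_k\ge t$.

**Sharpness.** With no controls, or with buckets of size two, the $u_i$ form an orthonormal basis up to signs and repetitions. So for every $\lambda\ge0$,
$$F_k(s)\le k\lambda+\sum_{j=1}^\nu(q_s(g_j)-\lambda)_+,$$
with independent summands.

Let $\lambda\ge0$ be minimal with $\Pr[q_s>\lambda]\le\alpha$. The right side then has mean $\nu\,\mathbb E[q_s1_{q_s>\lambda}]\le\nu C_\alpha(q_s)$. By light tails, its variance is at most $2\tau_s^2k$. Hence $F_k(s)\le\nu C_\alpha(q_s)+2\tau_sz\sqrt k$ with probability at least $1-z^{-2}$.

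Fix $z$, let $\nu\ge K^2z^2$, and take $t=\delta+\eta$ and $s=t+2z/\sqrt\nu$. Then $t=O(\sqrt\alpha)$ and $\tau_s=O(1)$. On the event (3), the same computation gives
$$F_k(t-b)-tN\le\big(O(1)-(1-\mu)K\big)z\sqrt k<0.$$
So $\Delta_k<\delta+\eta$ with probability at least $1-z^{-2}-3e^{-z^2}$. ∎

## 5 Universality and Tightness of LARK

### 5.1 Counting Projections

**Claim 5.1.** *Under (a) or (b), the vectors $m_i$ lie on $O(\nu)$ lines through the origin.*

*Proof.* Under (a), we have $n\le\nu/\kappa$.

Under (b), we may assume there are exactly two encodings. A single one can be paired with a constant feature, and with none we are in case (a).

First ignore the other columns. View each sample as an edge between its two categories. Then $\mathcal V$ is the space of circulations of this bipartite multigraph. Call its dimension $\nu_0$.

Since $\langle v,m_i\rangle=v_i$ on $\mathcal V$, every bridge has $m_i=0$. After deleting the bridges, two edges that meet at a vertex of degree two have $m_i=\pm m_j$. Merge such edges and discard isolated vertices. Each component is now a single loop or has minimum degree at least three. In both cases it has at most three times as many edges as independent cycles. So there are at most $3\nu_0$ lines.

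Adding the other $O(\nu)$ columns projects the $m_i$ onto a subspace, which cannot increase the number of lines. Finally, $\nu_0\le\nu+O(\nu)$. ∎

**Claim 5.2.** *Suppose the $m_i$ lie on at most $m$ lines. Let $\Lambda=\ln(em/k)$ and assume $k\Lambda=o(\nu)$. Then $\max_{|T|\le k}\xi^\top P_T\xi=O_P(k\Lambda)$, and*
$$\Delta_k\le\frac k\nu\Big(\Lambda+\tfrac12\ln\Lambda+O_P(1)\Big)\Big(1+O_P\big(\nu^{-1/2}+k\Lambda/\nu\big)\Big).$$

*Proof.* There are at most $e^{k\Lambda}$ distinct projections $P_T$ with $|T|\le k$, and each has rank at most $k$. For a standard Gaussian vector $h$ and $0<\theta<1$, we have $\mathbb Ee^{\theta\|P_Th\|^2/2}\le(1-\theta)^{-k/2}$. A union bound with $\theta=\Lambda/(\Lambda+1)$ gives
$$\max_{|T|\le k}\tfrac12\|P_Th\|^2\le\Big(1+\frac1\Lambda\Big)\Big(k\Lambda+\frac k2\ln(\Lambda+1)+O_P(1)\Big)=k\Big(\Lambda+\tfrac12\ln\Lambda+O_P(1)\Big).$$
Apply this to $h=\xi$ and to $h=(\xi+\varepsilon)/\sqrt2$. For the second choice, $\xi^\top P_T\varepsilon\le\frac12\|P_Th\|^2$. Substituting both bounds and (3) into (1) proves the claim. ∎

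### 5.2 Proof of Theorem 1.2

**The Value of $\Delta_k$.** Theorem 1.1 and (6) give $\frac\nu k\Delta_k\ge L-\frac12\ln L-O_P(1)$.

By Claim 5.1, we may apply Claim 5.2 with $\Lambda=L+O(1)$. Since $L/\sqrt\nu\to0$ and $kL^2/\nu\to0$, this gives $\frac\nu k\Delta_k\le L+\frac12\ln L+O_P(1)$.

**The Algorithm.** Each repetition of LARK is the knockout process on $G=(x,y)$, stopped after $k$ steps. The reward is an indicator, so $A$ is the expected length of the unstopped process. Theorem 3.1 with $\theta=1$ gives
$$\mathbb Ee^{-A}\le\big(1-(1-e^{-1})kL/\nu\big)^\nu\le e^{-kL/2}.$$
Hence $\Pr[A<k]\le e^{k-kL/2}\to0$.

The length is an integer between $0$ and $\nu$. So when $A\ge k$, each repetition reaches $k$ steps with probability at least $1/\nu$, and some repetition succeeds with probability at least $1-1/\nu$.

A successful run has $x^\top P_Ty\ge k\lambda$, and the tail of $xy$ gives $\lambda=L-\frac32\ln L+O(1)$. By Claim 5.2, the numerator in (1) is
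$$x^\top P_TR=x^\top P_Ty-\zeta\,\frac{x^\top P_Tx}{\|x\|}\ge k\lambda-O_P(kL/\sqrt\nu).$$
The denominator is at most $N$. So the removal effect is at least $\frac k\nu(L-O_P(\ln L))$, as required. ∎

To obtain the formula for $k_{2\sigma}$, take $k=\lfloor a\sqrt\nu/\ln\nu\rfloor$ for a constant $a>0$. Then $L\sim\frac12\ln\nu$, so $\Delta_k=(a/2+o_P(1))\sigma$. This crosses $2\sigma$ at $a=4$.

## 6 Limits of Universality

We prove the three parts of Theorem 1.3 in order.

**Part 1.** The upper bound is Claim 5.2 with $m=n$.

For equality, draw $n-\nu$ independent standard Gaussian vectors $a_i\in\mathbb R^\nu$. After scaling them by a small common factor, we can add $\nu$ more vectors to form a tight frame. These $n$ vectors are the rows of a matrix with orthonormal columns, so they form the frame of any $W$ that spans the orthogonal complement of those columns.

Let $\hat x,\hat r$ be the unit vectors along $M\xi$ and $R$, viewed in $\mathbb R^\nu$. They are orthogonal to each other and independent of the $a_i$. Put $w_\pm=(\hat x\pm\hat r)/\sqrt2$ and $L'=\ln(n/k)\to\infty$. Let $T$ index the $k$ largest values of $\langle a_i,w_+\rangle$, and let $a=\sum_{i\in T}a_i$.

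Since $n-\nu\ge n/2$, we have $\langle a,w_+\rangle\ge(1-o_P(1))k\sqrt{2L'}$. The component of $a$ orthogonal to $w_+$ has squared norm distributed as $k\chi^2_{\nu-1}$. As $kL'=o(\nu)$,
$$\|P_Tw_+\|^2\ge\frac{\langle a,w_+\rangle^2}{\|a\|^2}\ge(2-o_P(1))\frac{kL'}\nu.$$
The law of $P_T$ is invariant under rotations that fix $w_+$, so $\mathbb E\|P_Tw_-\|^2\le k/(\nu-1)$. Therefore
$$\hat x^\top P_T\hat r=\tfrac12\big(\|P_Tw_+\|^2-\|P_Tw_-\|^2\big)\ge(1-o_P(1))\frac{kL'}\nu.$$
Since $\|R\|/\|M\xi\|\to1$ in probability, (1) gives the claim for this random design. By averaging, it holds for some fixed design.

**Part 2.** Here $\mathcal V$ is an orthogonal sum of $\nu/2$ planes. Each plane contains three of the $u_i$, with pairwise inner products $-1/2$.

Choose $\lambda$ with $\Pr[q_0>\lambda]=2\alpha/3$, and call $i$ *high* if $q_0(g_i)>\lambda$. Let $T$ consist of the samples that are the only high sample in their bucket. Then $\mathbb E|T|/\nu$ is a constant strictly below $\alpha$, so $|T|\le k$ with probability $1-o(1)$.

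Let $h_i=\langle\xi+\varepsilon,u_i\rangle/\sqrt2$. If two samples $i,j$ in one bucket are high, then $|h_i|,|h_j|>\sqrt{2\lambda}$, so one of $|h_i\pm h_j|$ exceeds $2\sqrt{2\lambda}$. Both variances are at most $3$, so this has probability at most $2e^{-4\lambda/3}=O(\alpha^{5/4})$. By (6), an event of this probability contributes $o(\alpha)$ to the expectation of a score, as $\alpha\to0$.

By the law of large numbers and (6), $Q_0(T)/\nu$ converges in probability to
$$\tfrac32C_{2\alpha/3}(q_0)-o(\alpha)=\delta(\alpha)+\alpha\ln\tfrac32+o(\alpha).$$
By (1) and (3), the removal effect of $T$ is at least $Q_0(T)/\nu-o_P(1)$. The claim follows because $\ln\frac32>\frac13$.

**Part 3.** Fix $T$ with $|T|\le k$. Given $\xi$, the error $\beta_S-\beta_{\rm gt}$ is a centered Gaussian with variance $1/\xi^\top M_T\xi$. The variable $\xi^\top M_T\xi$ is chi-squared with at least $\kappa\nu$ degrees of freedom. Hence
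$$\Pr[|\beta_S-\beta_{\rm gt}|>t]\le\mathbb E\,e^{-t^2\xi^\top M_T\xi/2}\le(1+t^2)^{-\kappa\nu/2}.$$
By Claim 5.1 there are only $2^{O(\nu)}$ distinct projections $M_T$. For a large enough constant $t$, a union bound gives $\Delta_k\le2t$ with probability $1-o(1)$. ∎
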